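\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathbb D}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbb P}

\begin{document}
\title{Approximate Matching of Every Finite Alphabet Source to the Binary State Symmetric Channel with Feedback and Transmission Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-delay transmission of a finite alphabet source with arbitrary memory over the Binary State Symmetric Channel (BSSC), using feedback, common randomness and one variable length frame per source symbol. Channel uses and transmission cost are priced by the tangent to the capacity-cost function at a point $\kappa\le 2/3$. We show that every nonanticipative reproduction kernel of rate $R$ can be realized, with total variation error $\varepsilon$ over $n+1$ symbols, at a price per symbol of $R+\ln(1+\kappa R)+O\big(1+\kappa^2\ln\frac{(n+1)(2+R)}{\varepsilon}\big)$. For a suitable source and $\varepsilon$ of order $1/R$, the term $\ln(1+\kappa R)$ is necessary up to lower order terms. If only the transmission cost is charged, the logarithm disappears: every source attains its nonanticipative rate distortion function within $O(\min\{1,\sqrt R\})$ nats per symbol, with arbitrarily small excess in any bounded distortion measure. Among finite memoryless channels with feedback and finite positive capacity per unit cost, the gap is bounded over all sources if and only if some input is free. All constants depend only on the channel.
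\end{abstract}

\section{Introduction}
Results on zero-delay Joint Source-Channel Coding (JSCC) fall into two groups: exact matching of particular sources to particular channels, and general bounds with a gap. Both rest on the nonanticipative Rate Distortion Function (RDF) of Gorbunov and Pinsker \cite{gp}, which is a lower bound on the capacity spent per source symbol.

Exact matching is rare. The classical examples are the Bernoulli source over the binary symmetric channel and the Gaussian source over the Gaussian channel \cite{grv}. Kourtellaris and Charalambous \cite{kc} computed the feedback capacity-cost function of the BSSC, a channel also studied in \cite{paw}, in order to obtain an example with memory. In it, the Binary Symmetric Markov Source (BSMS) is matched to a BSSC whose parameters are tuned to the source and the distortion level \cite{kcs,skc}.

The general bounds have a logarithmic gap. A reproduction kernel of rate $R$ can be synthesized over a noiseless link with $R+\ln(1+R)+O(1)$ nats, and the logarithm is necessary in the worst case \cite{hjmr,bg,leg}. The same gap appears in the recent bounds for nonlinear control and causal source coding \cite{ack}. For noisy channels with feedback, Kostina, Polyanskiy and Verd\'u \cite{kpv} determine the length or energy needed for $k$ source samples, under average distortion, up to $O(\ln k)$. Braverman and Mao \cite{bm} relate energy to information up to a constant factor, for binary symmetric channels with adjustable noise. In continuous time, F\"ollmer's identity \cite{fol} equates relative entropy with the least energy of a drift added to white Gaussian noise. It relies on inputs of arbitrary amplitude, which a finite channel does not have.

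This paper asks how well one \emph{fixed} BSSC can be matched to \emph{every} source. We allow feedback, common randomness, several channel uses per source symbol, and a small error in total variation. The main results are the following.
\begin{enumerate}
\item At the point $\kappa$ of the capacity-cost function, the gap is at most $\ln(1+\kappa R)$, plus a constant and a reliability term proportional to $\kappa^2$ (Theorem~\ref{t1}).
\item Some sources need a gap of $\ln(1+\kappa R)-\ln\ln(3+\kappa R)-O(1)$, even when an excess distortion of order $1/R$ is allowed (Theorem~\ref{t2}).
\item If only the transmission cost is charged, the gap is $O(\min\{1,\sqrt R\})$. This holds for every finite memoryless channel with a free input and finite positive capacity per unit cost. Without a free input, the worst-case gap is at least $\ln R-\ln\ln R-O(1)$ (Theorem~\ref{t3}).
\end{enumerate}
Thus a noisy channel with a free input can do what no noiseless link can, and the nonanticipative RDF has an operational meaning for all finite alphabet sources with no logarithmic correction.

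The reason is as follows. A noiseless sampler sends the index of an accepted candidate. The size of this index reveals the information density of the candidate, and that information is wasted. In our codes the encoder first keeps silent while the channel noise raises the scores of some candidates. It then pays only for the rest of the climb of one candidate, and it never tells the decoder where the noise stopped and the signalling began. Sampling from shared candidates follows \cite{hjmr,leg}. Decoding by a likelihood threshold with confirmation follows \cite{bur,yi,ppv}.

\section{Problem Formulation}
In this section we define the codes and their price, and record two elementary facts about the BSSC. Logarithms are natural, $\KL$ is relative entropy, and $\|P-Q\|\in[0,1]$ is total variation distance. The letter $K$ denotes a positive constant that depends only on the channel and may change from line to line.

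\begin{definition}(Nonanticipative RDF)\\
A source $X^n=(X_0,\dots,X_n)$ has an arbitrary distribution on a finite alphabet. A nonanticipative kernel is a sequence $\{P_{Y_i|X^i,Y^{i-1}}:0\le i\le n\}$ with a finite reproduction alphabet ${\cal Y}$. Its rate is
\begin{equation}\label{rate}
R=\frac{I(X^n;Y^n)}{n+1}=\frac1{n+1}\sum_{i=0}^n\E\,\KL\big(P_{Y_i|X^i,Y^{i-1}}\,\|\,P_{Y_i|Y^{i-1}}\big).
\end{equation}
For a distortion measure $d(x^n,y^n)\in[0,1]$, $R^{na}_{0,n}(D)$ is the least rate of a kernel with $\E\,d(X^n,Y^n)\le D$.
\end{definition}

\begin{definition}(Zero-delay codes with feedback)\\
The channel uses are divided into $n+1$ consecutive frames. In frame $i$, each input is a function of $X^i$, the past channel outputs, and common and private randomness independent of the source. The decoder ends the frame at a stopping time determined by the outputs and the common randomness, and then produces $Y_i$. We write $\ell<\infty$ for the expected number of channel uses, and $N$ for the expected transmission cost, both per source symbol. A code realizes a kernel with error $\varepsilon$ if the two laws of $(X^n,Y^n)$ are within $\varepsilon$ in total variation.
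\end{definition}
Every code induces a nonanticipative kernel. Conversely, a code that realizes an optimal kernel for $R^{na}_{0,n}(D)$ with error $\varepsilon$ has distortion at most $D+\varepsilon$.

\subsection{The Binary State Symmetric Channel}
The $BSSC(\alpha,\beta)$ has binary input $A_t$ and binary output $B_t$, and its initial state is known to both terminals. If $A_t=B_{t-1}$, then $B_t=A_t$ with probability $\alpha$ and the cost is $1$. If $A_t\ne B_{t-1}$, then $B_t=A_t$ with probability $\beta$ and the cost is $0$. We assume throughout that
\[
0\le\alpha\le1,\qquad 0<\beta<1,\qquad \alpha+\beta\ne1 .
\]
Put $U_t=1\{A_t=B_{t-1}\}$ and $V_t=1\{B_t=B_{t-1}\}$. With feedback the encoder can choose $U_t$. The channel from $U_t$ to $V_t$ is memoryless, with output distributions $W_1(1)=\alpha$ and $W_0(1)=1-\beta$. We call $U_t=1$ a \emph{pulse} and $U_t=0$ \emph{silence}. The feedback capacity at average cost $\kappa$ is \cite{kc}
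\[
C(\kappa)=H\big(\alpha\kappa+(1-\kappa)(1-\beta)\big)-\kappa H(\alpha)-(1-\kappa)H(\beta),
\]
and the capacity per unit cost is $\bar C=C'(0)=\KL(W_1\|W_0)$. Our proofs use only that $W_0,W_1$ are distinct distributions on a finite set and that $W_0$ is strictly positive.

Fix $0<\kappa\le2/3$. This range contains the maximizer of $C$, which is at most $1-1/e$ \cite{sf}. Define
\[
Q=\kappa W_1+(1-\kappa)W_0,\qquad g(u,v)=\ln\frac{W_u(v)}{Q(v)},\qquad \pi_u=\KL(W_u\|Q),\qquad\delta=\|W_1-W_0\| .
\]
Then $C(\kappa)=\kappa\pi_1+(1-\kappa)\pi_0$. Since $Q/W_0=1+\kappa(W_1/W_0-1)\ge1/3$, there is a channel constant $a\geq1$ such that
\begin{equation}\label{gb}
|g(0,v)|\le a\kappa,\qquad |g(1,v)|\le a\ \text{ whenever } W_1(v)>0 .
\end{equation}
The bound $\KL\le\chi^2$, Pinsker's inequality and (\ref{gb}) give
\begin{equation}\label{pb}
\pi_0\le K\kappa^2,\qquad 1/K\le\pi_1\le K,\qquad C(\kappa)\ge\kappa/K,\qquad \pi_1\ge\bar C-a\kappa .
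\end{equation}

One bit can be sent with any reliability at bounded cost. For the Gaussian channel this is known from \cite{ppve}.

\begin{lemma}(Control bits)\label{l1}\\
Let $\rho=\sum_v\sqrt{W_0(v)W_1(v)}<1$. For each $t$, one bit can be sent in $t$ channel uses with error probability at most $\rho^t$ and at most $1/(1-\rho)$ pulses on average, whatever its value.
\end{lemma}
\begin{proof}
Let $G_j$ be the log-likelihood ratio of the value $1$ against the value $0$ after $j$ uses, with $G_0=0$. Call the value $1$ the leader if $G_j\ge0$, and the value $0$ otherwise. In the next use the encoder is silent if its bit is the leader, and pulses if it is not. The decoder outputs the final leader. Under the value $1$ we have $\E e^{-G_j/2}=\rho^j$, and under the value $0$ we have $\E e^{G_j/2}=\rho^j$. Hence the leader after $j$ uses is wrong with probability at most $\rho^j$. Both claims follow.
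\end{proof}

\subsection{The Matching Gap}
We charge $\pi_u$ for a channel use with input $u$. The \emph{price} of a code per source symbol is then
\begin{equation}\label{price}
\Gamma_\kappa=\pi_0(\ell-N)+\pi_1N=\ell\,C(\kappa)+C'(\kappa)(N-\kappa\ell).
\end{equation}
If the average cost per channel use is $\kappa$, then $\Gamma_\kappa=\ell C(\kappa)$ is the capacity spent on one source symbol. In general $\ell C(N/\ell)\le\Gamma_\kappa$, by concavity.

Consider a code for any finite memoryless channel $W$, and any distribution $Q$ with $W_u\ll Q$ for all $u$. Let $\tau$ be the total length. Let $\Pb$ be the joint law of the source, the randomness of the code and the outputs, where the outputs after time $\tau$ are replaced by IID symbols of law $Q$. Let $\Pb_0$ be the law in which all outputs are IID with law $Q$, independently of the source and the randomness. The chain rule and data processing give
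\begin{equation}\label{basic}
\E\sum_{t\le\tau}\KL(W_{U_t}\|Q)=\KL(\Pb\|\Pb_0)\ \ge\ I(X^n;Y^n).
\end{equation}
Therefore every code for the BSSC with distortion at most $D$ satisfies
\[
\Gamma_\kappa\ge R^{na}_{0,n}(D),\qquad \bar C N\ge R^{na}_{0,n}(D).
\]
Matching means equality. We call the difference of the two sides the \emph{matching gap}.

\section{Bounds on the Matching Gap of the BSSC with Feedback and Transmission Cost}
In this section we bound the gap from above and from below, uniformly in $\kappa$.

\subsection{Achievability}
\begin{theorem}(Matching an arbitrary source)\label{t1}\\
Let $0<\kappa\le2/3$ and $0<\varepsilon<1$. Consider any source and any nonanticipative kernel of rate $R$, and put $\Lambda=\ln\frac{(n+1)(2+R)}{\varepsilon}$. There is a zero-delay code that realizes the kernel with error $\varepsilon$ and satisfies
\begin{align}
\Gamma_\kappa&\le R+\ln(1+\kappa R)+K(1+\kappa^2\Lambda),\label{a1}\\
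\ell&\le K\big(R/\kappa+\kappa^{-2}+\Lambda\big).\label{a2}
\end{align}
\end{theorem}

The main step is the construction of one frame.

\begin{lemma}(Steering a sampler)\label{l2}\\
Fix a distribution $\nu$ on ${\cal Y}$ and a number $M>0$, and suppose that control bits are always decoded correctly. There is a decoder, depending only on $\nu$, $M$, $\kappa$ and the channel, with the following property. For every $P\ll\nu$, some encoder makes the output have law exactly $P$. On average it sends at most $K$ control bits. Its other channel uses are silent uses, at most $K\kappa^{-2}$ on average, and steering uses. The expected price of the steering uses is $C(\kappa)$ times their expected number, and is at most
\begin{equation}\label{steer}
\KL(P\|\nu)+\ln(1+M)+\frac{\kappa}{M}\big(\KL(P\|\nu)+1\big)+K .
\end{equation}
\end{lemma}

\begin{proof}
The frame consists of independent rounds. Channel uses that do not carry control bits are called race steps. Within a round they are numbered $1,2,\dots$

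\emph{Step 1: candidates.} For $m=0,1,\dots$ put
\[
h_m=\frac{m+1}{\kappa},\qquad q_m=\frac1{1+M}\Big(\frac M{1+M}\Big)^m .
\]
In each round the common randomness supplies, for each $m$, a Poisson number of candidates of class $m$, with mean $e^{h_m}$. Each candidate has three independent attributes: a mark $y$ of law $\nu$, a label uniform on $[0,1]$, and a pattern $u_1,u_2,\dots$ of IID Bernoulli$(\kappa)$ bits. Its score after $t$ race steps is $S_t=\sum_{j\le t}g(u_j,V_j)$.

For every \emph{fixed} output sequence, $e^{S_t}$ is a martingale of mean one with respect to the pattern, by the definition of $Q$. Ville's inequality gives
\begin{equation}\label{ville}
\Pr\{\sup_tS_t\ge z\}\le e^{-z}.
\end{equation}
A candidate of class $m$ is \emph{announced} when its score first reaches $h_m+\ln(1/q_m)$. Since $S_t\le at$, only finitely many candidates are announced by any given time. By (\ref{ville}), on a fixed output sequence the expected number of candidates ever announced is at most $\sum_mq_m=1$.

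\emph{Step 2: a crossing estimate.} There is $t_1\le K\kappa^{-2}$ with the following property. If the outputs are IID with law $W_0$ and independent of the pattern, then
\begin{equation}\label{cross}
\Pr\{\max_{t\le t_1}S_t\ge z\}\ge\tfrac12e^{-z-a}\qquad\text{for }0<z\le1/\kappa .
\end{equation}
To see this, multiply the law of each pair $(u_j,V_j)$ by $e^{g}$. Under the new law the pairs are IID and $V_j$ still has law $W_0$. Given $V_j$, the bit $u_j$ has the posterior law $P_{U|V}$ of a Bernoulli$(\kappa)$ input $U$ given the channel output. So the increments of $S$ have mean
\[
\sum_vW_0(v)\,\KL(P_{U|V=v}\|P_U)\ \ge\ e^{-a}\sum_vQ(v)\,\KL(P_{U|V=v}\|P_U)=e^{-a}C(\kappa)\ge\kappa/K .
\]
By (\ref{gb}) their second moment is at most $K\kappa$. Take $t_1=\lceil K_1\kappa^{-2}\rceil$ with $K_1$ a large channel constant. By Chebyshev's inequality, $S_{t_1}\ge1/\kappa$ with probability at least $1/2$ under the new law. At the first crossing of $z$ the score is less than $z+a$. Changing the measure back at that time gives (\ref{cross}).

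\emph{Step 3: the decoder.} A round begins with $t_1$ race steps. The encoder then sends a control bit stating whether it has adopted a candidate. If it has not, a new round begins. If it has, the decoder goes through the announced candidates that it has not yet queried, in a fixed order. For each, a control bit states whether it is the adopted one. At the first positive answer the decoder outputs the mark and ends the frame. Whenever no announced candidate is waiting, one more race step is taken.

\emph{Step 4: adoption.} Put $f=P/\nu$ on the support of $\nu$, and
\[
\iota(y)=\ln\max\{1,f(y)\},\qquad m(y)=\lfloor\kappa\,\iota(y)\rfloor,\qquad z(y)=h_{m(y)}-\iota(y)\in(0,1/\kappa].
\]
A candidate with mark $y$ is eligible if its class is $m(y)$ and its label is less than $\min\{1,f(y)\}$. An eligible candidate \emph{qualifies} at the first time $t\le t_1$ at which $S_t\ge z(y)$, if there is such a time.

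Let $V^0$ be the output sequence that permanent silence would produce. Given $V^0$, the numbers of candidates with the various marks $y$ that qualify on $V^0$ are independent Poisson variables. Their means are
\[
\mu_y=e^{h_{m(y)}}\,\nu(y)\min\{1,f(y)\}\,\Pr\{\max_{t\le t_1}S_t\ge z(y)\mid V^0\}.
\]
Now $e^{h_{m(y)}-z(y)}=\max\{1,f(y)\}$. Hence (\ref{ville}) and (\ref{cross}) give
\begin{equation}\label{mu}
\mu_y\le P(y)\ \text{ for every }V^0,\qquad \E\mu_y\ge\tfrac12e^{-a}P(y).
\end{equation}

The encoder is silent until some candidate qualifies. It picks that candidate, breaking ties at random. Let $\sigma(y)$ be the probability that a candidate is picked and has mark $y$. This event occurs if exactly one candidate qualifies on $V^0$ and its mark is $y$. So, by (\ref{mu}),
\[
\sigma(y)\ge\E\big[\mu_ye^{-\sum_{y'}\mu_{y'}}\big]\ge\gamma P(y),\qquad \gamma=\tfrac12e^{-a-1}.
\]
The encoder adopts the picked candidate with probability $\gamma P(y)/\sigma(y)$. If it adopts no candidate, it is silent in all race steps of the round. Thus a round ends in the adoption of mark $y$ with probability exactly $\gamma P(y)$. The expected number of rounds is $1/\gamma$, and the adopted mark has law $P$.

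\emph{Step 5: steering.} After adopting a candidate, the encoder transmits its pattern in the race steps until the candidate is announced. These are the steering uses. All other race steps are silent, and there are at most $t_1$ of them per round.

The adoption depends on the patterns only up to the time of qualification. Hence the later pattern bits are still IID Bernoulli$(\kappa)$. During steering, the increments of the score are therefore IID and at most $a$, with mean $C(\kappa)$. The price of a steering use also has mean $C(\kappa)$. The score starts at $z(y)$ or higher and must reach $h_{m(y)}+\ln(1/q_{m(y)})$. By Wald's identity, given $y$, the expected price equals $C(\kappa)$ times the expected number of steering uses, and is at most
\[
\iota(y)+\ln\frac1{q_{m(y)}}+a\ \le\ \iota(y)+\ln(1+M)+\frac{\kappa\,\iota(y)}M+a .
\]
Since $f\ln(1/f)\le1/e$, we have $\sum_yP(y)\iota(y)\le\KL(P\|\nu)+1/e$. This proves (\ref{steer}).

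\emph{Step 6: false announcements.} Generate the channel noise of a round in advance, as one output for each input and each race step. For a candidate $c$ that qualifies on $V^0$, let $V(c)$ be the output sequence that results if $c$ is adopted when it qualifies. This sequence depends only on $c$ and the noise. The number of negative answers in the round is at most
\[
\sum_{c}1\{c\text{ qualifies on }V^0\}\cdot\#\{c'\ne c:\ c'\text{ is announced on }V(c)\}.
\]
We use the Mecke formula \cite[Ch.~4]{lp}: a Poisson process $\Phi$ of intensity $\lambda$ satisfies $\E\sum_{c\in\Phi}F(c,\Phi\setminus\{c\})=\int\E F(c,\Phi)\,\lambda(dc)$ for $F\ge0$. Given the noise, Step~1 and (\ref{mu}) bound the expectation of the sum above by $\sum_y\mu_y\le1$. Hence the expected number of control bits in the frame is at most $1+2/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
In frame $i$ apply Lemma~\ref{l2} with
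\[
\nu=P_{Y_i|Y^{i-1}},\qquad P=P_{Y_i|X^i,Y^{i-1}},\qquad M=\kappa(R+1).
\]
Send the control bits by Lemma~\ref{l1} with error probability at most $\eta=c\,e^{-2\Lambda}$, where $c$ is a small channel constant. Each control bit has length at most $K\Lambda$ and expected price at most $K(1+\kappa^2\Lambda)$.

Suppose first that a genie corrects all control errors. Then the kernel is realized exactly. By (\ref{rate}), $\KL(P\|\nu)$ averages to $R$, so (\ref{steer}) averages to at most $R+\ln(1+\kappa R)+K$. Together with (\ref{pb}), this gives (\ref{a1}) and (\ref{a2}) for the system with the genie. Let $\bar\ell\ge1$ be the resulting bound in (\ref{a2}).

Now remove the genie. If the feedback reveals a control error, the encoder stays silent from then on. The decoder ends all remaining frames, with arbitrary reproductions, when the total length reaches $T=\lceil2(n+1)\bar\ell/\varepsilon\rceil$. The two systems agree until a control error occurs or the length reaches $T$. A control error has probability at most $K(n+1)\eta$, which is at most $\varepsilon/2$ for small $c$. The system with the genie needs more than $T$ uses with probability at most $\varepsilon/2$. So the kernel is realized with error $\varepsilon$.

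The only additional channel uses are the silent ones after an error. Per source symbol, their expected number is at most
\[
K\eta T\le K\bar\ell\,e^{-\Lambda}/(2+R).
\]
This is at most $K\bar\ell$. Since $\pi_0\bar\ell\le K(1+R+\Lambda)$, their expected price is at most $K$. Hence (\ref{a1}) and (\ref{a2}) continue to hold.
\end{proof}

\begin{corollary}(Bounded gap with quadratic frame length)\label{c1}\\
Every nonanticipative kernel of rate $R$ can be realized with error $\varepsilon$ by a code with
\[
\bar CN\le R+K,\qquad \ell\le K(R^2+\Lambda).
\]
\end{corollary}
\begin{proof}
Take $\kappa=1/(2+R+\sqrt\Lambda)$. Then $\pi_1N\le\Gamma_\kappa\le R+K$. By (\ref{pb}), $N\le K(1+R)$ and $\bar CN\le\pi_1N+a\kappa N\le R+K$. The bound on $\ell$ is (\ref{a2}).
\end{proof}

\begin{remark}
The order $R^2$ is necessary. Pinsker's inequality gives $C(k)\le\bar Ck-2\delta^2k^2$. So by (\ref{basic}), a code whose induced kernel has rate $R$ satisfies $\bar CN\ge R+2\delta^2N^2/\ell$.
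\end{remark}

\begin{remark}
Take $n=0$, and let $X_0$ be a block of $k$ IID samples with RDF $R(D)$. By Corollary~\ref{c1}, average distortion arbitrarily close to $D$ is attained at cost $kR(D)/\bar C+O(1)$. Over the BSSC with transmission cost, the $O(\ln k)$ remainder of the separated schemes in \cite{kpv} can thus be avoided.
\end{remark}

\subsection{Converse}
As in the noiseless examples of \cite{bg,leg}, we spread the information density over many scales. Fix an integer $r\ge1$. Let $J$ be uniform on $\{1,\dots,r\}$, and put $p=2^{-J}$ and $\xi=\ln(1/p)$. Given $J$, let ${\cal S}$ be a uniformly chosen subset of ${\cal Y}=\{1,\dots,2^r\}$ with $p2^r$ elements. The \emph{subset source} consists of IID copies of $X=(J,{\cal S})$. The distortion is the fraction of indices $i$ with $Y_i\notin{\cal S}_i$. Put
\[
R_r=\E\xi=\tfrac12(r+1)\ln2 .
\]
Then $R^{na}_{0,n}(0)=R_r$. Indeed, a uniform element of ${\cal S}$ attains this rate. Conversely, $\E[p^{-1}1\{y\in{\cal S}\}]=1$ for each $y$. So the Donsker--Varadhan inequality, $\KL(\Pb\|\Pb')\ge\E_{\Pb}\varphi-\ln\E_{\Pb'}e^{\varphi}$, gives $I(X;Y)\ge\E\xi$ whenever $Y\in{\cal S}$ almost surely.

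\begin{theorem}(Necessity of the logarithm)\label{t2}\\
For all $r\ge1$, $n\ge0$ and $0<\kappa\le2/3$, every code for the subset source with distortion at most $1/r$ satisfies
\[
\Gamma_\kappa\ge R_r+\ln(1+\kappa R_r)-\ln\ln(3+\kappa R_r)-K .
\]
\end{theorem}

The idea is that an efficient code cannot wait long for the noise. Its encoder must commit early to one element of ${\cal S}$, and this commitment reveals $J$ approximately. We state the argument for a general channel, since it is used again in Section~\ref{free}.

\begin{lemma}\label{l3}
Consider a code with one frame, of length $\tau$, that sends $X=(J,{\cal S})$ over a finite memoryless channel $W$. Let $Q$, $\Pb$ and $\Pb_0$ be as in (\ref{basic}), and let $g(u,v)=\ln(W_u(v)/Q(v))$. Let $t_0$ be a positive integer, $L\ge1$ and $w\ge\max\{1,re^{-L}\}$. Put $Z=\sum_{t\le\min(t_0,\tau)}g(U_t,V_t)$. Suppose that some event $F$, determined by $V_1,\dots,V_{t_0}$, satisfies
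\begin{equation}\label{hyp}
\Pb_0(F)\le e^{-L},\qquad \Pb(\tau>t_0,\ Z<2L)\le e^{-L},\qquad \Pb(F^c,\ Z>w-L)\le e^{-L}.
\end{equation}
Then, with $\Delta=\max\{0,\ln(r/w)\}$,
\[
\KL(\Pb\|\Pb_0)\ge R_r+\Delta-2r\,\Pb(Y\notin{\cal S})-4 .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be all the randomness of the code, and let ${\cal F}=\sigma(\Omega,X,V_1,\dots,V_{t_0})$. On ${\cal F}$ the density of $\Pb$ with respect to $\Pb_0$ is $e^Z$. Define
\[
q(y)=\Pb_0(\tau<\infty,\ Y=y\mid\Omega,V_1,\dots,V_{t_0}),\qquad \zeta=\ln\frac1{q(Y)} .
\]
Under $\Pb_0$ the source is independent of $\Omega$ and the outputs, so $q$ is also the conditional law of $Y$ given ${\cal F}$.

Let ${\cal G}=\{\tau<\infty,\ Y\in{\cal S}\}$, and let $\Pb_1$ be the measure with density $p^{-1}1_{\cal G}$ with respect to $\Pb_0$. Averaging over ${\cal S}$ shows that $\Pb_1\le\Pb_0$ on events determined by $\Omega$, $J$ and the outputs. In particular $\Pb_1$ has mass at most one. Put
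\[
{\cal A}=F\ \cup\ \{|\zeta-\xi|\le w\}\ \cup\ \{\zeta>\xi+w,\ Z\ge2L\}.
\]

\emph{The event ${\cal A}$ is unlikely under $\Pb_1$.} First, $\Pb_1(F)\le e^{-L}$. Second, under $\Pb_0$ the variable $\xi$ is independent of $\zeta$ and uniform on $r$ points spaced by $\ln2$. Hence $\Pb_1(|\zeta-\xi|\le w)\le4w/r$. Third, conditioning on ${\cal F}$ gives
\[
\Pb_1(\zeta>\xi+w,\ Z\ge2L)\le\E_0\big[\Psi\,1\{Z\ge2L\}\big],\qquad \Psi=\sum_{y\in{\cal S}:\ q(y)\le p}\frac{q(y)}p .
\]
Given $J$, one element belongs to ${\cal S}$ with probability $p$, and two distinct elements both belong to it with probability at most $p^2$. Therefore
\[
\E_0\Psi^2\le\E_0\Big[\sum_{y:\,q(y)\le p}\frac{q(y)^2}p+\Big(\sum_yq(y)\Big)^2\Big]\le2 .
\]
Also $\Pb_0(Z\ge2L)\le e^{-2L}$, because $\E_0e^Z=1$. By the Cauchy--Schwarz inequality the third event has $\Pb_1$-measure at most $\sqrt2e^{-L}$. As $e^{-L}\le w/r$, we obtain
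\begin{equation}\label{p1}
\Pb_1({\cal A})\le7w/r .
\end{equation}

\emph{The event ${\cal A}$ is likely under $\Pb$.} On ${\cal G}\setminus{\cal A}$ one of three cases holds.
\begin{enumerate}
\item $\zeta>\xi+w$ and $Z<2L$. Then $q(Y)<1$, so $\tau>t_0$. By (\ref{hyp}) this has probability at most $e^{-L}$.
\item $F^c$ holds and $Z>w-L$. By (\ref{hyp}) this has probability at most $e^{-L}$.
\item $\zeta<\xi-w$ and $Z\le w-L$. Then ${\cal S}$ contains some $y$ with $q(y)>pe^w$. There are at most $e^{-w}/p$ such elements of ${\cal Y}$, so under $\Pb_0$ the set ${\cal S}$ contains one with probability at most $e^{-w}$. This event belongs to ${\cal F}$, and the density $e^Z$ is at most $e^{w-L}$ here. So the $\Pb$-probability is at most $e^{-L}$.
\end{enumerate}
Thus $\Pb({\cal G}\setminus{\cal A})\le3e^{-L}$.

Apply the Donsker--Varadhan inequality to $\varphi=(\xi+\Delta1_{\cal A})1_{\cal G}$. By (\ref{p1}),
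\[
\E_0e^\varphi\le2+(e^\Delta-1)\Pb_1({\cal A})\le9 .
\]
Since $\xi+\Delta\le2r$ and $\Delta\le L$,
\[
\E\varphi\ge R_r+\Delta-2r\,\Pb(Y\notin{\cal S})-3Le^{-L}.
\]
The lemma follows from $\ln9+3/e<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We apply Lemma~\ref{l3} to each frame. The earlier source symbols and outputs are independent of the current symbol, so we may include them in $\Omega$. Take
\[
L=\ln(3+\kappa r),\qquad t_0=\lceil16L/(\kappa\delta)^2\rceil,\qquad w=K_2L/\kappa ,
\]
where the channel constant $K_2\ge1$ is fixed below. Then $w\ge\max\{1,re^{-L}\}$.

Both $W_0$ and $W_1$ are at distance at least $\kappa\delta/2$ from $Q$. Hence $\sum_v\sqrt{W_u(v)Q(v)}\le1-\kappa^2\delta^2/8$ for $u=0,1$, and
\begin{equation}\label{bh}
\Pb(\tau>t_0,\ Z<2L)\le e^L\,\E\big[e^{-Z/2}1\{\tau>t_0\}\big]\le e^L\big(1-\kappa^2\delta^2/8\big)^{t_0}\le e^{-L}.
\end{equation}

Choose a set $E$ of outputs with $W_1(E)-W_0(E)=\delta$, and put
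\[
\Theta=\sum_{t\le t_0}\big(1\{V_t\in E\}-Q(E)\big),\qquad F=\{\Theta\ge\sqrt{t_0L}\}.
\]
Hoeffding's inequality gives $\Pb_0(F)\le e^{-2L}$. Under $\Pb$, the conditional mean of the $t$th term of $\Theta$ is $\delta(U_t-\kappa)$ if $t\le\tau$, and zero otherwise. Let $N_0$ be the number of pulses up to time $\min(t_0,\tau)$. By the Azuma--Hoeffding inequality,
\[
\Theta\ge\delta(N_0-\kappa t_0)-\sqrt{t_0L}
\]
outside an event of probability at most $e^{-2L}$. If this inequality and $F^c$ both hold, then $N_0\le\kappa t_0+2\sqrt{t_0L}/\delta\le KL/\kappa$. By (\ref{gb}) it follows that $Z\le aN_0+a\kappa t_0\le KL/\kappa$, which is at most $w-L$ for large $K_2$. So (\ref{hyp}) holds.

By (\ref{basic}), $\KL(\Pb\|\Pb_0)$ is the expected price of the frame. Averaging Lemma~\ref{l3} over the frames gives $\Gamma_\kappa\ge R_r+\Delta-6$. Finally, $\Delta\ge\ln(1+\kappa r)-\ln(2K_2L)$ and $R_r\le r\le3R_r$.
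\end{proof}

\begin{remark}
For $n=0$ and $\varepsilon$ of order $1/R$, Theorem~\ref{t1} bounds the gap by $(1+K\kappa^2)\ln(1+\kappa R)+K$. So the worst-case gap has order $\ln(\kappa R)$ when $\kappa R$ is large, and its leading coefficient tends to one as $\kappa\to0$. For fixed $\kappa$ we only locate the coefficient between $1$ and $1+K\kappa^2$.
\end{remark}

\section{The Matching Gap of Channels with and without a Free Input}\label{free}
In this section only the transmission cost is charged. We sharpen the cost bound of Corollary~\ref{c1} at low rates, and identify the memoryless channels for which the gap is bounded. For a kernel of rate $R$ define
\[
\theta=\frac1{n+1}\sum_{i=0}^n\E\,\big\|P_{Y_i|X^i,Y^{i-1}}-P_{Y_i|Y^{i-1}}\big\|\ \le\ \min\{1,\sqrt{R/2}\},
\]
where the bound follows from the inequalities of Pinsker and Jensen.

\begin{theorem}(A free input is necessary and sufficient)\label{t3}\\
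Let $W$ be a finite memoryless channel with feedback and cost function $c\ge0$. Assume that its capacity per unit cost $\bar C=\sup I(U;V)/\E c(U)$ is finite and positive. Every code with distortion at most $D$ satisfies $\bar CN\ge R^{na}_{0,n}(D)$. Moreover:

{\bf (a):} Suppose that some input has cost zero, as for the BSSC. Then for every source and every $\varepsilon>0$, every nonanticipative kernel can be realized with error $\varepsilon$ by a code with
\[
\bar CN\le R+K\theta .
\]

{\bf (b):} Suppose that every input has positive cost. Then every code for the subset source with distortion at most $1/r$ satisfies
\[
\bar CN\ge R_r+\ln(1+R_r)-\ln\ln(3+R_r)-K .
\]
\end{theorem}

\begin{proof}
If the input $0$ is free, Verd\'u's formula \cite{ver} states that $\bar C=\max_{c(u)>0}\KL(W_u\|W_0)/c(u)$. All free inputs have the same output law, since $\bar C<\infty$. In this case put $Q=W_0$. If no input is free, some input distribution maximizes $I(U;V)-\bar C\,\E c(U)$, with maximum zero. In this case let $Q$ be its output distribution. By Verd\'u's formula in the first case, and the Kuhn--Tucker conditions in the second,
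\begin{equation}\label{kkt}
\KL(W_u\|Q)\le\bar C\,c(u)\qquad\text{for all }u .
\end{equation}
The first claim now follows from (\ref{basic}).

{\bf (a):} Use only the free input and an input $1$ that attains the maximum in Verd\'u's formula. Normalize $c(1)=1$, and discard the outputs outside the support of $W_0$. Then $(W_0,W_1)$ is a pair as in Section~II, with $\bar C=\KL(W_1\|W_0)$.

Let $S_t=\sum_{j\le t}\ln(W_1(V_j)/W_0(V_j))$, and let $b$ be an upper bound on its increments. Under pulses the walk $S$ has drift $\bar C$. Under silence, a change of measure shows that it ever reaches a level $z>0$ with probability
\[
s(z)\in[e^{-z-b},e^{-z}].
\]
In frame $i$ put $\nu=P_{Y_i|Y^{i-1}}$, $P=P_{Y_i|X^i,Y^{i-1}}$ and $f=P/\nu$. Fix $h>b+\ln\max\{2,f\}$, simultaneously for all the finitely many values of $f$ that occur with positive probability.

We first allow stages of infinite length. A frame is a sequence of independent trials. In each trial the common randomness supplies $y$ with law $\nu$. In the first stage the decoder observes whether $S$ ever reaches $h$. If it does, the second stage runs the decoder of Lemma~\ref{l1} forever. The trial succeeds if the leader is eventually always $1$. At the first success the decoder outputs $y$.

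If the encoder sends a bit in the second stage, this bit is eventually always the leader, and the expected cost is at most $K$. If the encoder is silent, the statistic of Lemma~\ref{l1} drifts in favour of the current leader. Each leader then remains the leader forever with probability at least $1/K$. So the leader is eventually constant, and it is $1$ with probability at least $1/K$. Hence a completely silent trial has cost zero and succeeds with a probability $s_0\in[s(h)/K,\,e^{-h}]$.

We claim that for each value $\phi$ of $f$ the encoder can make the success probability exactly $s_0\phi$, at an expected cost of at most
\begin{equation}\label{trial}
s_0\big(\phi\ln\phi+K|\phi-1|\big)/\bar C .
\end{equation}
There are three cases.
\begin{itemize}
\item $\phi\ge2$. Consider the strategy that is silent until $S$ reaches $z=h-b-\ln\phi$, then pulses until $S$ reaches $h$, and then sends the bit $1$. It succeeds with probability $s(z)\ge\phi e^{-h}\ge s_0\phi$. By Wald's identity its cost is at most $s(z)(\ln\phi+K)/\bar C$. Use it with probability $s_0(\phi-1)/(s(z)-s_0)$, and otherwise be silent. The success probability is then $s_0\phi$. Since $s(z)(\phi-1)/(s(z)-s_0)\le\phi$, the cost is at most $s_0\phi(\ln\phi+K)/\bar C$.
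\item $1\le\phi<2$. Use the strategy for the value $2$ with probability $\phi-1$, and otherwise be silent.
\item $\phi<1$. Be silent in the first stage. In the second, send the bit $0$ with probability $1-\phi$, and otherwise be silent. The cost is at most $Ks(h)(1-\phi)\le Ks_0(1-\phi)$. Note that $\phi\ln\phi\ge\phi-1$.
\end{itemize}
This proves the claim. The encoder takes $\phi=f(y)$. Each trial then succeeds with probability $s_0$, and the output has law $P$. Average (\ref{trial}) over $y$, and multiply by the expected number $1/s_0$ of trials. The expected cost of the frame is at most $(\KL(P\|\nu)+K\|P-\nu\|)/\bar C$.

Now cut each stage after $t$ uses, taking the current leader as the result of the second stage. On histories that have probability zero under the kernel, let the encoder be silent. Cutting the stages does not increase the cost of a trial, and the success probabilities converge as $t\to\infty$. There are finitely many histories. So the law of $(X^n,Y^n)$ converges to the desired one, and $\limsup_t\bar CN\le R+K\theta$. If $\theta>0$, take $t$ large and increase $K$ by one. If $\theta=0$, silence suffices.

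{\bf (b):} We first arrange equality in (\ref{kkt}). Append to each output an independent bit of law Bernoulli$(\omega_u)$, where $u$ is the input, and append a Bernoulli$(\omega)$ bit to $Q$. For small $\omega>0$ we can choose the $\omega_u$ so that $\KL(W_u\|Q)=\bar Cc(u)$ for the enlarged channel. The code ignores the additional bits. By (\ref{basic}), $\KL(\Pb\|\Pb_0)$ is now $\bar C$ times the expected cost of a frame.

Since all costs are positive, $W_u\ne Q$ for every $u$. So $\max_u\sum_v\sqrt{W_u(v)Q(v)}<1$. Take $L=\ln(3+r)$ and $t_0=\lceil K_3L\rceil$. For a large channel constant $K_3$, the argument of (\ref{bh}) gives the second condition in (\ref{hyp}). The other two hold with $F=\emptyset$ and $w=L+t_0\max g$. Since $w\le KL$, Lemma~\ref{l3} and averaging over the frames complete the proof.
\end{proof}

\begin{remark}(Low rates)
The order $\sqrt R$ in (a) cannot be improved for the BSSC. A code behaves like permanent silence except with probability at most $N$. So a single fair bit with Hamming distortion $D$ needs $N\ge\frac12-D$, whereas its RDF is of order $(\frac12-D)^2$ near $D=\frac12$.
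\end{remark}

\begin{remark}(The Markov source)
For the BSMS$(p)$ with Hamming distortion and $0<p,D<\frac12$, the nonanticipative RDF rate is $H(m)-H(D)$, where $m=D+p(1-2D)$ \cite{skc}. Under the optimal kernel, $Y_i$ differs from $Y_{i-1}$ with probability $p$ given $Y^{i-1}$, and $X_i$ differs from $Y_i$ with probability $D$ given $Y^i$. As $n\to\infty$ this gives $\theta\to2p(1-p)(1-2D)$. Also $H(m)-H(D)\ge p(1-2D)\ln\frac{1-m}m$. By (a), over long horizons and with arbitrarily small excess distortion, the least cost is within a factor $1+K/\ln\frac{1-m}m$ of the bound $(H(m)-H(D))/\bar C$. Thus every fixed BSSC is asymptotically matched to the BSMS as $p,D\to0$, with no tuning of $(\alpha,\beta)$.
\end{remark}

\begin{remark}(Unit memory channels)
Let $W(\cdot|u,s)$ be a strictly positive unit memory channel, where $s$ is the previous output and the initial state is known. Suppose that each state $s$ has exactly one free input $o(s)$, and that
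\[
\bar C=\max_{c(u,s)>0}\KL\big(W(\cdot|u,s)\,\|\,W(\cdot|o(s),s)\big)/c(u,s)>0 .
\]
Then the lower bound $\bar CN\ge R^{na}_{0,n}(D)$ and part (a) still hold. For the lower bound, use in (\ref{basic}) the Markov law of the outputs under the free inputs. For (a), wait at no cost for a maximizing state before each channel use of the code.
\end{remark}

\begin{remark}(Controlled sources)
The codes of Theorem~\ref{t1} and Theorem~\ref{t3}(a) are built frame by frame. The same bounds therefore hold when the law of $X_i$ depends on $Y^{i-1}$, as in the control problems of \cite{ack}. In that case $R$ is the directed information rate, given by the last expression in (\ref{rate}).
\end{remark}

\section{Conclusions}
We have shown that one fixed BSSC, with feedback and common randomness, is approximately matched to every finite alphabet source. At the point $\kappa$ of its capacity-cost function, the worst-case gap to the nonanticipative RDF is $\ln(1+\kappa R)$, apart from the reliability term and the lower order terms stated above. When only the transmission cost is charged, the gap is bounded. Among finite memoryless channels with finite positive capacity per unit cost, this property characterizes those with a free input. We have not determined the best constants, or the gap at fixed $\kappa>0$ for long blocks of a fixed memoryless source.

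\begin{thebibliography}{99}
\bibitem{gp} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol. 9, no. 3, 1973.
\bibitem{grv} M. Gastpar, B. Rimoldi, and M. Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 5, 2003.
\bibitem{kc} C. K. Kourtellaris and C. D. Charalambous, ``Capacity of binary state symmetric channel with and without feedback and transmission cost,'' arXiv:1402.0017, 2014.
\bibitem{paw} H. H. Permuter, H. Asnani, and T. Weissman, ``Capacity of a POST channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
\bibitem{kcs} C. Kourtellaris, C. D. Charalambous, and P. A. Stavrou, ``Source-channel matching for sources with memory,'' arXiv:1310.3085, 2013.
\bibitem{skc} P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, ``Information nonanticipative rate distortion function and its applications,'' arXiv:1405.1593, 2014.
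\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{bg} M. Braverman and A. Garg, ``Public vs private coin in bounded-round information,'' in \emph{Proc. ICALP}, 2014.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{ack} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{kpv} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Joint source-channel coding with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017.
\bibitem{bm} M. Braverman and J. Mao, ``Simulating noisy channel interaction,'' in \emph{Proc. ITCS}, 2015.
\bibitem{fol} H. F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}. Springer, 1985.
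\bibitem{bur} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol. 12, no. 4, 1976.
\bibitem{yi} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk-Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, 1979.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{sf} N. Shulman and M. Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.
\bibitem{ppve} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Minimum energy to send $k$ bits through the Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{lp} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
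\bibitem{ver} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.
\end{thebibliography}
\end{document}
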